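# From No-Regret Reinforcement Learning to Dynamic Mechanisms: A Black-Box Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller runs $T$ episodes in an unknown environment for $n$ strategic agents, whose private rewards are linear in $D$ features of the trajectory. We show that any reinforcement learning algorithm with regret $R$ for known rewards yields a mechanism in which misreporting gains at most $\delta$ over the whole horizon. The mechanism's expected welfare, agent and seller regrets against the dynamic VCG mechanism are at most $\mathrm{poly}(n,D,\log(T/\delta))\,(R+\sqrt T)$. The welfare bound holds in every equilibrium, and no structure is imposed on the dynamics. For linear MDPs this gives $\tilde O(\sqrt T)$ expected regret with a gain from misreporting below any fixed inverse power of $T$. The known bounds on both quantities were $\tilde O(T^{2/3})$. We also show that no such reduction exists for $\delta=0$. Exact truthfulness can force linear regret for exponentially many rounds, even when the environment is known up to an arbitrarily small error.

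## 1 Introduction

A seller who allocates resources over time may know neither how the environment responds nor what the participants want. Reinforcement learning (RL) addresses the first problem and mechanism design the second. Qiu et al. (2024) combined them by learning the dynamic Vickrey–Clarke–Groves (VCG) mechanism in a linear Markov decision process (MDP). Their regrets are $\tilde O(T^{2/3})$, provided that agents report truthfully. Their bound on the gain from misreporting has the same order, and they leave nonlinear function approximation open.

Behind that work lies a general question: *if an environment can be learned when rewards are known, can it be learned at the same rate when rewards are private?*

Paying each agent the others' reported rewards bounds her gain from misreporting only by the learner's regret. To do better, the expected allocation must be extremely close to the gradient of a convex function of the reports. This is a strong constraint when types are multi-dimensional. It must also hold in the true environment, which the seller knows only up to statistical error.

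We make three contributions.

1. We give a black-box reduction from RL to mechanism design. It multiplies $R+\sqrt T$ by a polynomial in $n$, $D$ and $\log(T/\delta)$, and reduces the gain from misreporting to $\delta$.
2. We prove the welfare guarantee in every equilibrium, so truthful behavior need not be assumed.
3. We show that no such reduction can be exactly truthful.

### 1.1 Related Works

The closest work is Qiu et al. (2024), which builds on the bandit model of Kandasamy et al. (2023). Leon and Etesami (2025) treat ergodic average-reward MDPs with asymptotic incentive guarantees. The first two papers prove $\Omega(T^{2/3})$ lower bounds, whose relation to our result is explained in Section 4.

For single-parameter bandit auctions, Babaioff, Kleinberg and Slivkins (2015) obtain exact truthfulness with $\tilde O(\sqrt T)$ regret. Their multi-parameter paper (2013) gives a truthful rule that beats random allocation, without a sublinear regret bound. Our payments follow their single-call approach, in the agent-dropping form of Wilkens and Sivan (2012).

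Black-box reductions are known for Bayesian incentives (Dughmi et al., 2017) and for packing problems with approximation schemes (Dughmi and Roughgarden, 2014). There, oracle calls cost only computation, whereas ours are real episodes that affect both welfare and incentives. Our lower bound uses the hidden-sets construction of Chawla, Immorlica and Lucier (2012) and Gergatsouli, Lucier and Tzamos (2019). We add a continuation argument that transfers it to environments that are almost perfectly known.

We also use several established ideas: Gibbs distributions as truthful allocation rules (Huang and Kannan, 2012), noise combined with strict incentives (Nissim et al., 2012; Huh and Kandasamy, 2024), and the entropic barrier (Bubeck and Eldan, 2015).

## 2 Problem Setup

In round $t\le T$ the seller chooses a policy $\pi_t$ and observes a trajectory $o_t$. Given the past, the law of $o_t$ depends only on $\pi_t$ and on an unknown environment from a class $\mathcal M$. A known map gives features $\psi_t=\psi(o_t)$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^D$.

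For a policy or a finite mixture of policies $p$, let $x(p)$ be the expected feature vector. Let $K$ be the closed convex hull of these vectors, and put $h(c)=\max_{x\in K}\langle c,x\rangle$.

**Dynamic Mechanism Design.** Agent $i\in[n]$ has type $\theta_i\in\mathbb B$ and mean reward $\langle\theta_i,\psi_t\rangle$. She chooses $b_i\in\mathbb B$ once. After each round she reports $\tilde r_{it}\in[-1,1]$, with conditional mean $\langle b_i,\psi_t\rangle$ given $o_t$ and the past. She is truthful if $b_i=\theta_i$. This covers sealed bids, and also noisy reports from a fixed false reward function, as in Qiu et al. The seller has index $0$ and $b_0=\theta_0$. The utilities are
$$U_{iT}=\sum_t\langle\theta_i,x(\pi_t)\rangle-\mathrm{pay}_i,\qquad U_{0T}=\sum_t\langle\theta_0,x(\pi_t)\rangle+\sum_{i\ge1}\mathrm{pay}_i .$$

A mechanism is *$\delta$-truthful* if, in every environment and for all reports of the others, no misreport raises $\mathbb E U_{iT}$ by more than $\delta$.

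**VCG Benchmark.** Let $\theta=\sum_{i\ge0}\theta_i$. The VCG utilities are $u_{i*}=h(\theta)-h(\theta-\theta_i)$ for $i\ge1$, and $u_{0*}=h(\theta)-\sum_{i\ge1}u_{i*}$. The regrets are
$$\mathrm{Reg}^W_T=Th(\theta)-\sum_t\langle\theta,x(\pi_t)\rangle,\qquad \mathrm{Reg}_{iT}=Tu_{i*}-U_{iT}\quad(0\le i\le n).$$

**Assumption 2.1.** We are given a number $R$ and a learner with the following property. For every known $g\in\mathbb B$ and every environment in $\mathcal M$, the learner run on $g$ satisfies $\mathbb E\sum_{t\le T}(h(g)-\langle g,x(\pi_t)\rangle)\le R$.

## 3 Algorithm

### 3.1 Algorithmic Framework

Let $T\ge2$, $\delta\in(0,1)$, $\iota=\log(2T/\delta)$ and $N=2nD\iota$. Choose a large absolute constant $C_1$, then a larger one $C_2$, and set
$$\sigma=N^{-C_1},\qquad \epsilon=\sigma^3,\qquad \lambda_0=N^{C_2}(R+\sqrt T),\qquad \beta_\ell=2^\ell\sigma .$$

If $\lambda_0>T$, play a fixed policy and charge nothing. All our guarantees are then trivial. Otherwise let $L$ be the largest integer with $2\lambda_0\sum_{\ell=0}^L\beta_\ell\le T$, and put
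$$\lambda=\frac{T}{2\sum_{\ell=0}^L\beta_\ell}\in[\lambda_0,3\lambda_0],\qquad \eta=\lambda\sigma^{5/2}.$$

The mechanism tracks a smoothed optimal welfare $F^*$, defined by
$$Q_\beta=\beta K+\epsilon\mathbb B,\qquad \Lambda_\beta(c)=\log\int_{Q_\beta}e^{\langle c,z\rangle}dz,\qquad F^*(b)=\lambda\sum_{\ell=0}^L\Lambda_{\beta_\ell}(b).$$

For $I\subseteq[n]$ let $b^I=(b_0+\sum_{i\in I}b_i)/(n+1)$.

**Algorithm 1 (Mechanism).**

1. Mute each agent independently with probability $q=1/(2n\sqrt T)$. Let $I$ be the unmuted agents and $b=b^I$. The *coin* of an episode is a random sign with mean $\sum_{i\in I\cup\{0\}}\tilde r_{it}/(n+1)$. Playing $p$ therefore gives a coin with mean $\langle b,x(p)\rangle$.
2. Run Algorithm 2 twice, independently, obtaining transcripts $\omega$ and $\omega'$.
3. Run the exploitation phase, which outputs a number $\hat G$.
4. Charge $\sum_t\tilde r_{it}-(n+1)\hat G-\delta$ to each $i\in I$. Charge $\frac{1-q}{q}(n+1)\hat G-\delta$ to each muted agent.

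### 3.2 Exploration Phase

The subroutine $\mathrm{Survey}(\beta,c)$, given in Appendix D, calls the learner and never reads the reports. It returns an estimate $\hat\Lambda$ of $\Lambda_\beta(c)$. It also returns $2D$ points $z_{j\pm}$ and mixtures $p_{j\pm}$ with $\beta x(p_{j\pm})\approx z_{j\pm}$. These points encode the gradient and Hessian of $\Lambda_\beta$ at $c$.

**Algorithm 2 (Exploration).** Set $c_0=0$. For $\ell=0,\dots,L$:

1. Obtain $\hat\Lambda_\ell$ and $(z_{\ell j\pm},p_{\ell j\pm})_{j\le D}$ from $\mathrm{Survey}(\beta_\ell,c_\ell)$. Let $\hat z_\ell$ be the average of the $2D$ points, and let $d_{\ell j}=(z_{\ell j+}-z_{\ell j-})/2$.
2. For each $j$, make a *probe*. In each of $m=\lfloor\lambda\beta_\ell/(40D)\rfloor$ rounds, draw a uniform sign, play the corresponding $p_{\ell j\pm}$, and record the sign times the coin. From these records $Y_1,\dots,Y_m$ form
$$y_{\ell j}=\frac{\beta_\ell}{m}\sum_kY_k+\text{noise},$$
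where the noise is independent with density $\varphi(y)=1/(\pi\sigma\cosh(y/\sigma))$.
3. Let $c_{\ell+1}\in\mathbb B$ minimize $\max_j|y_{\ell j}-\langle c,d_{\ell j}\rangle|$ over $c\in\mathbb B$, to within $\sigma$.

The transcript $\omega$ consists of the Survey data and the numbers $y_{\ell j}$. It excludes the records $Y_k$. For each probe, with $y^\circ=y_{\ell j}-\frac{\beta_\ell}{m}\sum_{k\ge2}Y_k$, we separately store
$$\hat s_{\ell j}=\frac{m}{2\beta_\ell}\cdot\frac{\varphi(y^\circ-\beta_\ell/m)-\varphi(y^\circ+\beta_\ell/m)}{\varphi(y^\circ-\beta_\ell Y_1/m)} .$$

### 3.3 Exploitation Phase

The *arms* of $\omega$ are the mixtures $p_{\ell j\pm}$, together with the uniform mixture $p_0$ of the $\tau$ policies played by its Survey calls. Their base weights are
$$\alpha_0=40\tau,\qquad \alpha_{\ell j\pm}=\frac{\lambda\beta_\ell-40\tau\mathbf 1\{\ell=L\}}{2D},$$
which sum to $T/2$. For a vector $v$ of arm values, define
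$$\xi_{\ell j}(v)=\tfrac12\beta_\ell(v_{\ell j+}-v_{\ell j-}),\qquad e_{\ell j}(v)=\xi_{\ell j}(v)-\langle c_\ell,d_{\ell j}\rangle,$$
$$F(v)=\lambda\sum_\ell\big(\hat\Lambda_\ell-\langle c_\ell,\hat z_\ell\rangle\big)+\sum_a\alpha_av_a+2\lambda\sum_{\ell,j}e_{\ell j}(v)^2 .\tag{1}$$
Define $F'$ from $\omega'$ in the same way, treating the two sets of arms as disjoint.

Play every arm $a$ in four batches of $\lfloor\alpha_a/40\rfloor$ rounds, and let $\hat v^1,\dots,\hat v^4$ be the vectors of mean coins. Let $F^{kl}$ be (1) with its linear part evaluated at $\hat v^k$ and each square replaced by $e_{\ell j}(\hat v^k)e_{\ell j}(\hat v^l)$. Put
$$\Delta_1=F^{12}-F'^{12},\qquad \Delta_2=F^{34}-F'^{34},\qquad \hat G=F^{12}+F'^{12}+\Delta_1\Delta_2/\eta .$$

For an arm $a$ of $\omega$, set
$$W_a=\Big(1+\frac{2\Delta_1}{\eta}\Big)\partial_aF(\hat v^3)+\Big(\Delta_1+\frac{\Delta_1\Delta_2}{\eta}\Big)\hat S_a,\tag{2}$$
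where $\hat S_{\ell j\pm}=\pm\beta_\ell\hat s_{\ell j}/2$ and $\hat S_0=0$. For arms of $\omega'$, use $F'$, its own probes, and $-\Delta_1,-\Delta_2$. The partial derivatives of $F$ sum to $T/2$ and the $\hat S_a$ sum to zero. Hence the weights $W_a$ of the two transcripts sum to $T$.

Let $n_a$ count the plays of arm $a$ so far, with Survey rounds counted as plays of the corresponding arm $0$. By construction $n_a\le\alpha_a/5$. If $W_a\ge n_a$ for all $a$, each remaining round plays arm $a$ with probability proportional to $W_a-n_a$. Otherwise the remaining rounds play a fixed policy.

## 4 Main Results

**Theorem 4.1.** There is an absolute constant $C_*$ such that, under Assumption 2.1, Algorithm 1 has the following properties with
$$\mathcal R=\big(2nD\log(2T/\delta)\big)^{C_*}(R+\sqrt T).$$

1. It is $\delta$-truthful.
2. A truthful agent with $\langle\theta_i,x\rangle\ge0$ on $K$ has $\mathbb EU_{iT}\ge0$, whatever the others report.
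3. Under truthful reports, $\mathbb E\,\mathrm{Reg}^W_T\le\mathcal R$ and $|\mathbb E\,\mathrm{Reg}_{iT}|\le\mathcal R$ for $0\le i\le n$.
4. Let the environment, the types and the $b_i$ have any joint distribution under which no agent gains more than $1$ in expectation by switching to $b_i=\theta_i$. Then $\mathbb E\,\mathrm{Reg}^W_T\le\mathcal R$.

Apart from running the learner, the mechanism uses $\mathrm{poly}(T,N)$ real arithmetic and sampling operations.

Part 4 covers all Nash, Bayes–Nash and coarse correlated equilibria of the reporting game, whatever the agents know about the environment.

**Corollary 4.2.** Consider the linear MDPs of Qiu et al., with dimension $d$ and horizon $H$, and let reported rewards obey the same linear model and bounds as true rewards. Then Theorem 4.1 holds with $\mathcal R=\mathrm{poly}(n,d,H,R_{\max},\log(2T/\delta))\sqrt T$.

*Proof.* Take $\psi=H^{-1/2}(\phi(x_h,a_h))_{h\le H}$, so $D=dH$. Divide all rewards, and $\delta$, by $H(\sqrt d+R_{\max})$. For $g=(g_h)\in\mathbb B$, the reward $(1+\langle g_h,\phi\rangle)/2$ lies in $[0,1]$. It is linear with parameter $(\boldsymbol\mu_h(\mathcal S)+g_h)/2$, whose norm is at most $\sqrt d$. For such rewards LSVI-UCB has expected regret $\tilde O(\sqrt{d^3H^4T})$ (Jin et al., 2020, Theorem 3.1). ∎

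**Further Discussion.** The $\Omega(T^{2/3})$ lower bound of Qiu et al. concerns the expected *maximum* of the realized regrets, so it charges for fluctuations in prices. Theorem 4.1 bounds each expected regret, which is what matters to risk-neutral participants. Our prices do fluctuate: a muted agent pays an amount scaled by $1/q$.

The upper bounds of Qiu et al. hold with high probability and have small explicit exponents. Ours hold in expectation, and we have not optimized $C_*$. As in their paper, history-dependent misreports are not covered.

The next result shows that $\delta>0$ is necessary. Let $D=64k$. The actions are the $k$-subsets $a$ of $[D]$, and an action leads to an outcome in $\{0,1,\dots,D\}$. A single agent of type $\theta\in[0,1]^D$ values outcome $j\ge1$ at $\theta_j$ and outcome $0$ at zero.

Let $P^0(\cdot\mid a)$ be uniform on $a$. Let $\mathcal M_\zeta$ contain all kernels within total variation $\zeta$ of $P^0$ at every action. These are two-step MDPs within $\zeta$ of a *known* linear MDP. Acting greedily for $P^0$ satisfies Assumption 2.1 with $R=4\zeta T$.

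**Theorem 4.3.** Let $\zeta>0$ and $T\le e^{D/2048}/20$. Every mechanism that is $0$-truthful on $\mathcal M_\zeta$ has expected welfare regret at least $T/10$ in $P^0$ for some type. This holds even if the mechanism sees the whole bid in advance.

## 5 Proof Sketch

### 5.1 Proof Sketch of Theorem 4.1

**Local models.** Evaluate (1) at the true arm values $v_a=\langle b,x(p_a)\rangle$. For fixed $\omega$, this is a convex quadratic in $b$. With high probability it is within $\eta/20$ of the deterministic number $F^*(b)$.

**Convexity.** The average $\mathbb EF$ need not be convex, because the law of $\omega$ depends on $b$. The main idea is to add a variance term:
$$\Phi(b)=\mathbb E\big[F+F'+(F-F')^2/\eta\big].\tag{3}$$
The curvature of this term absorbs the fluctuations of $\nabla F$, however large they are. The remaining error is $\eta$ times the sensitivity of the transcript to $b$. The transcript sees $b$ only through the probed quantities $\xi_{\ell j}$, and (1) is strongly convex in exactly those quantities. No estimation error enters this comparison, which is why $\delta$ can be so small.

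**Implementation.** The weights (2) give an unbiased estimate of $\nabla\Phi$, including the effect of $b$ on exploration. With high probability they exceed the plays already made. The expected allocation over all $T$ rounds is therefore $\nabla\Phi$ up to a negligible error.

### 5.2 Proof Sketch of Theorem 4.3

The expected allocation is a polynomial in the transition kernel. If it is a gradient for all kernels near $P^0$, it is a gradient for every kernel. A distant kernel containing two hidden sets then gives a contradiction.

## 6 Conclusion

For finite-dimensional valuations, private information costs only a factor polynomial in $n$, $D$ and $\log(T/\delta)$ over $R+\sqrt T$, whatever the dynamics. Exact truthfulness can cost exponentially more. The best polynomial remains open, as does exact truthfulness for linear MDPs with no misspecification.

# Appendix

## A Table of Notation

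| Notation | Meaning |
|---|---|
| $\nu_{c,\beta}$ | the law on $Q_\beta$ with density proportional to $e^{\langle c,z\rangle}$ |
| $\bar z_{c,\beta}$, $\Sigma_{c,\beta}$ | its mean $\nabla\Lambda_\beta(c)$ and covariance $\nabla^2\Lambda_\beta(c)$ |
| $\lVert u\rVert_{c,\beta}$ | $(u^\top\Sigma_{c,\beta}u)^{1/2}$ |
| $\mathrm{gap}_{c,\beta}(z)$ | $\max_{z'\in Q_\beta}\langle c,z'-z\rangle$ |
| $X(b)$, $\Phi(b)$ | $\mathbb E\sum_t\psi_t$ and $\mathbb E\hat G$, when steps 2 and 3 of Algorithm 1 run with $b$ |
| $\delta_0$, $\delta_1$ | $\delta T^{-50}$ and $\delta T^{-2}$ |

We omit subscripts when they are clear. Note that
$$\mathrm{gap}_{c,\beta}(\beta x)=\beta\big(h(c)-\langle c,x\rangle\big)+\epsilon\|c\|.$$

The letter $C$ denotes absolute constants that do not depend on $C_1$ or $C_2$. We assume $\lambda_0\le T$, so $N^{C_2}\le\sqrt T$ and $L+1\le C\iota$.

Every concentration bound is applied at level $\delta_0$, and one run uses fewer than $T^3$ of them. "With high probability" means on their intersection.

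## B Proof of Theorem 4.1

**Lemma B.1.** In every environment and for all $b\in\mathbb B$:

1. $\|X(b)-\nabla\Phi(b)\|\le\delta_1$ and $\nabla^2\Phi(b)\succeq-\delta_1 \mathrm{Id}$.
2. $|\Phi(b)-2F^*(b)|\le\eta$ and $|\Phi(b)-Th(b)|\le CN^2\lambda$.
3. $Th(b)-\langle b,X(b)\rangle\le CN\lambda$.

The lemma is proved in Appendix C. We now derive the theorem from it.

**Truthfulness.** Put $u_i=(\theta_i-b_i)/(n+1)$, so $\|u_i\|\le1$. Let $I'=I\setminus\{i\}$ and $b^+=b^{I'\cup\{i\}}$. The payments give
$$\mathbb EU_{iT}=(n+1)(1-q)\,\mathbb E\big[\langle u_i,X(b^+)\rangle+\Phi(b^+)-\Phi(b^{I'})\big]+q\,\mathbb E\langle\theta_i,X(b^{I'})\rangle+\delta.\tag{4}$$
Define
$$B(b,u)=\Phi(b+u)-\Phi(b)-\langle u,X(b)\rangle .$$
Switching to the truth changes (4) by $(n+1)(1-q)\mathbb EB(b^+,u_i)$. Lemma B.1(1) gives $B(b,u)\ge-2\delta_1$ for $\|u\|\le1$, so the change is at least $-\delta$.

**Individual Rationality.** Since $X/T\in K$, we have $\langle\theta_i,X\rangle\ge0$. For a truthful agent, integrating $\nabla\Phi$ from $b^{I'}$ to $b^+$ gives $\Phi(b^+)-\Phi(b^{I'})\ge-\delta_1$. Hence (4) is nonnegative.

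**Regrets.** Some agent is muted with probability at most $1/(2\sqrt T)$. The welfare bound therefore follows from Lemma B.1(3). Under truthful reports,
$$u_{i*}=(n+1)\big(h(b^{[n]})-h(b^{[n]\setminus\{i\}})\big).$$
So (4) and Lemma B.1(2) give $|\mathbb E\,\mathrm{Reg}_{iT}|\le CnN^2\lambda$ for $i\ge1$. For the seller, use $\mathrm{Reg}_{0T}=\mathrm{Reg}^W_T-\sum_{i\ge1}\mathrm{Reg}_{iT}$.

**Equilibria.** Let $b=b^{[n]}$ and $B_i=B(b,u_i)\ge-1$. Switching to the truth gains at least $(n+1)(1-q)^nB_i-1$, and $(n+1)(1-q)^n\ge1$. The hypothesis thus gives $\mathbb EB_i\le2$.

Let $s_i=\|u_i\|_{b,\beta_L}$. Since $B(b,u_i/2)\ge-2\delta_1$,
$$B_i\ge\Phi(b+u_i)-2\Phi(b+u_i/2)+\Phi(b)-4\delta_1\ge\frac\lambda2\Big(\frac{s_i}{1+s_i}\Big)^2-5\eta .$$
The last step uses Lemma B.1(2), convexity of $\Lambda_{\beta_\ell}$ for $\ell<L$, and Lemma F.1(a) for $\ell=L$.

Thus $s_i>1/(2n)$ implies $B_i\ge\lambda/(20n^2)$. By Markov's inequality, this occurs for some $i$ with probability at most $60n^3/\lambda$. That event contributes at most $Cn^4\sqrt T$ to the regret.

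Otherwise $\bar\theta=\theta/(n+1)=b+\sum_iu_i$ satisfies $\|\bar\theta-b\|_{b,\beta_L}\le1/2$. Lemma F.1(e) at the point $\beta_LX(b)/T$ gives
$$Th(\bar\theta)-\langle\bar\theta,X(b)\rangle\le2\big(Th(b)-\langle b,X(b)\rangle\big)+5DT/\beta_L\le CN\lambda,$$
because $T/\beta_L\le4\lambda$. The operation count follows from the construction in Appendix D. ∎

## C Proof of Lemma B.1

Appendix D proves the following guarantee.

**Lemma C.1.** There is $R_1=(N/\epsilon)^C(R+\sqrt T)$ with the following property. Suppose $c\in\mathbb B$, $\beta\ge\epsilon$ and $\max(1,\beta)R_1\le T$. Then $\mathrm{Survey}(\beta,c)$ always plays between $1$ and $\beta R_1$ episodes, and its numerical outputs have norm at most $T^2$. With high probability:

- (a) $\|z_{j\pm}-\beta x(p_{j\pm})\|\le2\epsilon$ and $\mathrm{gap}_c(\beta x(p_{j\pm}))\le CD$.
- (b) $|\hat\Lambda-\Lambda_\beta(c)|\le\epsilon$, and for all $u$,
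$$|\langle u,\hat z-\bar z_c\rangle|\le\epsilon\|u\|_c,\qquad \Big|4\sum_j\langle u,d_j\rangle^2-\|u\|_c^2\Big|\le\epsilon\|u\|_c^2 .$$
- (c) The policies played satisfy $\sum_t\big(1+\mathrm{gap}_c(\beta x(\pi_t))\big)\le\beta R_1$.

Choose $C_2$ so that $\lambda_0\ge\sigma^{-4}R_1$. Then
$$\tau\le\sigma^4T,\qquad \alpha_{\ell j\pm}\ge\frac{\lambda\beta_\ell}{4D},\qquad \frac{\beta_\ell}{\lambda}\le\sigma^8,\qquad \frac{\beta_\ell}{m}\le\frac\sigma8.\tag{5}$$

Every integrand below is surely bounded by $T^{30}$. The failure event therefore changes each expectation by at most $\delta T^{-10}$, and we call such terms negligible.

From now on $F$, $F'$, $\xi$ and $e$ are evaluated at $v_a=\langle b,x(p_a)\rangle$. Put $\Delta=F-F'$ and $G=F+F'+\Delta^2/\eta$. The four batches are independent and unbiased given $(\omega,\omega')$, so $\Phi=\mathbb EG$, as in (3).

### C.1 Accuracy of the Local Model

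We first show that, with high probability and for all $\ell$,
$$\|b-c_\ell\|_{c_\ell,\beta_\ell}\le\rho:=CN^2\sigma.\tag{6}$$
For $\ell=0$ this holds because $Q_{\beta_0}\subseteq2\sigma\mathbb B$.

Suppose (6) holds at level $\ell$. By (5), Hoeffding's inequality and the exponential tail of $\varphi$, we have $|y_{\ell j}-\xi_{\ell j}|\le C\iota\sigma$. Lemma C.1(a) gives $|\xi_{\ell j}-\langle b,d_{\ell j}\rangle|\le2\epsilon$. Since $b$ is feasible in step 3 of Algorithm 2, it follows that $|\langle b-c_{\ell+1},d_{\ell j}\rangle|\le C\iota\sigma$. By Lemma C.1(b),
$$\|b-c_{\ell+1}\|_{c_\ell,\beta_\ell}\le C\sqrt D\,\iota\sigma .$$
Change the norm successively to those at $(b,\beta_\ell)$, $(b,\beta_{\ell+1})$ and $(c_{\ell+1},\beta_{\ell+1})$. By Lemma F.1(a) and (f), these changes cost factors $2$, $CD$ and $2$. The result does not involve the previous error, and (6) follows.

With $u=b-c_\ell$, Lemmas F.1(a) and C.1(b) now give
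$$\Big|\Lambda_{\beta_\ell}(b)-\hat\Lambda_\ell-\langle u,\hat z_\ell\rangle-2\sum_j\langle u,d_{\ell j}\rangle^2\Big|\le\rho^3+3\epsilon.\tag{7}$$
Let $\bar v_\ell$ be the average value of the arms at level $\ell$. By Lemma C.1(a),
$$|\langle b,\hat z_\ell\rangle-\beta_\ell\bar v_\ell|\le2\epsilon,\qquad |\langle u,d_{\ell j}\rangle-e_{\ell j}|\le2\epsilon .$$
In particular $|e_{\ell j}|\le2\rho$. Also, (6), Lemma F.1(e) and Lemma C.1(a),(c) imply
$$h(b)-v_{\ell j\pm}\le CD/\beta_\ell,\qquad \tau\,(h(b)-v_0)\le CNR_1.\tag{8}$$

Multiply (7) by $\lambda$, sum over $\ell$, and compare with (1). The only unmatched term is $40\tau(v_0-\bar v_L)$. By (8) and $\tau\le2\beta_LR_1$, its absolute value is at most $CNR_1\le\lambda\sigma^3$. So, with high probability,
$$|F-F^*(b)|\le CN^7\lambda\sigma^3\le\eta/20,\tag{9}$$
and likewise for $F'$. This gives $|\Phi-2F^*|\le\eta$.

The set $Q_{\beta_\ell}$ lies in $(\beta_\ell+\epsilon)\mathbb B$ and contains an $\epsilon$-ball around a maximizer of $\langle b,\cdot\rangle$ in $\beta_\ell K$. Hence $|\Lambda_{\beta_\ell}(b)-\beta_\ell h(b)|\le CD\iota$. This completes part 2.

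### C.2 The Allocation Is a Gradient

Given the past, the records of a probe are independent signs with mean $\xi/\beta$. Its output has density
$$f_\xi(y)=\mathbb E\,\varphi\Big(y-\frac\beta m\sum_kY_k\Big).$$
Differentiating one record at a time (Russo's formula) shows that $\mathbb E[\hat s\mid y]=\partial_\xi f_\xi(y)/f_\xi(y)$. In the same way, $\partial_\xi^2f_\xi$ equals $m(m-1)/(4\beta^2)$ times an expected second difference of $\varphi$ with step $2\beta/m$. We have $|\varphi'|\le\varphi/\sigma$, $|\varphi''|\le\varphi/\sigma^2$ and $\beta/m\le\sigma/8$. Therefore
$$|\hat s|\le2/\sigma,\qquad |\partial_\xi f_\xi|\le2f_\xi/\sigma,\qquad |\partial^2_\xi f_\xi|\le2f_\xi/\sigma^2.\tag{10}$$

Survey does not read the reports. So $\omega$ has density $\prod_{\ell,j}f_{\xi_{\ell j}}(y_{\ell j})$ with respect to a measure that does not depend on $b$, and each $\xi_{\ell j}$ is linear in $b$ for fixed $\omega$. The bounds (10) justify differentiating twice under the integral.

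Let $\mathbf S$ and $\mathbf S'$ be the gradients in $b$ of the log-densities of $\omega$ and $\omega'$. The rest of a transcript depends on a probe's records only through its output. Hence
$$\mathbb E\Big[\sum_{a\text{ of }\omega}\hat S_a\,x(p_a)\ \Big|\ \omega,\omega'\Big]=\mathbf S .$$
Scores have mean zero and the transcripts are independent, so $\mathbb E[\mathbf SF']=\mathbb E[\mathbf S'F]=0$. It follows that
$$\nabla\Phi=\mathbb E\big[\nabla G+\mathbf S(G-2F')+\mathbf S'(G-2F)\big]=\mathbb E\sum_aW_a\,x(p_a).\tag{11}$$
The last equality uses $G-2F'=\Delta+\Delta^2/\eta$ and the conditional independence of the factors in (2).

By (5) and Hoeffding's inequality, with high probability each batch satisfies
$$\beta_\ell|\hat v_{\ell j\pm}-v_{\ell j\pm}|\le\sigma^3,\qquad \Big|\sum_a\alpha_a(\hat v_a-v_a)\Big|\le C\sqrt{\iota T}\le\lambda\sigma^3$$
for each transcript. Together with (9), this gives $|\Delta_1|,|\Delta_2|\le\eta/8$.

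For an arm at level $\ell$ we then have $|\partial_aF(\hat v^3)-\alpha_a|\le6\rho\lambda\beta_\ell$, and the second term of (2) is at most $\lambda\beta_\ell\sigma^{3/2}$ in absolute value. Both quantities vanish for arm $0$. Thus
$$n_a\le\alpha_a/2\le W_a\le2\alpha_a .$$

Whenever $W_a\ge n_a$ for all $a$, the conditional expected total number of plays of arm $a$ is $W_a$. So (11) gives $\|X-\nabla\Phi\|\le\delta_1$. Combining $W_a\le2\alpha_a$ with (8) proves part 3.

### C.3 Convexity

Fix a unit direction and denote derivatives in $b$ along it by dots. Let $f$ be the joint density of $(\omega,\omega')$, and put $S_1=\dot f/f$ and $S_2=\ddot f/f$. Both have mean zero, and
$$\ddot\Phi=\mathbb E\ddot G+2\,\mathbb E[S_1\dot G]+\mathbb E[S_2G].$$
Let $\Gamma=\sum\dot\xi^{\,2}$, summed over all $J=2D(L+1)$ probes. By (10) and Cauchy–Schwarz,
$$S_1^2\le4J\Gamma/\sigma^2,\qquad |S_2|\le4J\Gamma/\sigma^2 .$$
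We bound the three terms using (9), omitting negligible errors.

*First term.* We have $\ddot F,\ddot F'\ge0$ and $\ddot F+\ddot F'=4\lambda\Gamma$. Since $|\Delta|\le\eta/10$,
$$\ddot G=\Big(1+\frac{2\Delta}\eta\Big)\ddot F+\Big(1-\frac{2\Delta}\eta\Big)\ddot F'+\frac{2\dot\Delta^2}\eta\ \ge\ 3\lambda\Gamma+\frac{2\dot\Delta^2}\eta .$$

*Second term.* Here $\dot G=\dot F+\dot F'+2\Delta\dot\Delta/\eta$. The transcripts are independent and identically distributed, so $\mathrm{Var}(\dot F+\dot F')=\mathbb E\dot\Delta^2$. Using $\mathbb ES_1=0$,
$$2\,|\mathbb E[S_1\dot G]|\le3\sqrt{\mathbb ES_1^2\ \mathbb E\dot\Delta^2}\le\frac2\eta\,\mathbb E\dot\Delta^2+\frac{9\eta}8\,\mathbb ES_1^2 .$$

*Third term.* We have $|\mathbb E[S_2G]|=|\mathbb E[S_2(G-2F^*(b))]|\le\eta\,\mathbb E|S_2|$.

Adding the three bounds and restoring the negligible errors gives
$$\ddot\Phi\ge\big(3\lambda-9J\eta/\sigma^2\big)\mathbb E\Gamma-\delta_1=3\lambda\big(1-3J\sqrt\sigma\big)\mathbb E\Gamma-\delta_1\ge-\delta_1 .$$
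This completes part 1. ∎

## D Proof of Lemma C.1

Write $Q=Q_\beta$. In this section "polynomial" means at most $(N/\epsilon)^C$. The accuracy parameters are inverse polynomials. They are fixed in this order: $\varepsilon_1$, the Langevin parameters, $\vartheta$, and finally $\kappa\le\epsilon/2$.

We run the learner of Lemma F.2, whose error bound is $R_0$, and argue on the event that all its runs succeed. If an episode, iteration or size bound stated below is exceeded, Survey stops and returns zeros and a fixed policy.

**Step 1: an optimization oracle.** Run the learner on $c$ for $\lceil\beta R_0/\kappa\rceil$ rounds. Let $z_0$ be $\beta$ times the average observed feature, and let $p^\circ$ be the uniform mixture of the policies played. Then
$$\|z_0-\beta x(p^\circ)\|\le\kappa,\qquad |\langle c,z_0\rangle-\beta h(c)|\le\kappa .$$
The known affine function $w(z)=2+\langle c,z_0-z\rangle$ therefore satisfies $3/2\le w-\mathrm{gap}_c\le3$.

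Call a point $z$, stored together with a mixture $p$, *valid* if
$$\|z-\beta x(p)\|\le\epsilon+\kappa\,w(\beta x(p)).$$
Convex combinations of valid points are valid. A valid point satisfies
$$w(z)\ge\tfrac23w(\beta x(p))\ge1,\qquad \mathrm{dist}(z,Q)\le2\kappa\,w(z).\tag{12}$$
All points of $z_0+\frac\epsilon2\mathbb B$ lie in $Q$ and are valid with $p^\circ$.

A *query* takes an affine function and returns a valid point at which the function is at least its maximum over $Q$. For a constant function, return $z_0$. Otherwise let $g$ be its normalized gradient. Run the learner on $g$ until the first time $m$ with
$$\sum_{t\le m}w(\beta\psi_t)\ge3\beta R_0/\kappa .$$
Let $p$ be the uniform mixture of the policies played. The sum differs from $m\,w(\beta x(p))$ by at most $\beta R_0$, and each term is at most $2+2\beta$. Hence
$$2\beta R_0/\kappa\le m\,w(\beta x(p))\le8\beta R_0/\kappa.\tag{13}$$
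Return
$$z=\frac\beta m\sum_{t\le m}\psi_t+\Big(\epsilon+\frac{\beta R_0}m\Big)g .$$
Lemma F.2 gives $\langle g,z\rangle\ge\beta h(g)+\epsilon$, which is the maximum over $Q$. It also gives $\|z-\beta x(p)\|\le\epsilon+2\beta R_0/m$, so $z$ is valid by (13).

Each query, and the initial run, adds at most $8\beta R_0/\kappa$ to the sum in (c). It now suffices to obtain (a) and (b) with polynomially many queries.

**Step 2: rounding.** This step adapts the barycentric spanner construction of Awerbuch and Kleinberg (2008). Translate so that $z_0=0$, and start with the matrix $A=\frac\epsilon2\mathrm{Id}$.

For each $j$ and each sign, query $\pm(A^{-1}z)_j-2w(z)$. If the function is positive at the answer $z$, replace column $j$ of $A$ by the valid point $z/w(z)$ and start over. Each replacement doubles $|\det A|$ or more, and the columns have norm at most $2\beta+1$. So there are at most $D\log_2((4\beta+2)/\epsilon)$ replacements.

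At the end, $\|A^{-1}z\|_\infty\le2w(z)$ on $Q$. Applying this to $\frac\epsilon2\mathbb B\subseteq Q$ gives $\|A^{-1}\|\le12\sqrt D/\epsilon$. From now on use the coordinates $A^{-1}z$, and put $\kappa'=24\sqrt D\kappa/\epsilon$. In these coordinates:

- Valid points satisfy $\mathrm{dist}(z,Q)\le\kappa'w(z)$. Valid points and points of $Q$ satisfy $\|z\|\le3\sqrt D\,w(z)$.
- The origin and the basis vectors are valid and have $1\le w\le3$. Since $w(0)=2$, we get $\|\nabla w\|\le\sqrt D$.
- Their simplex contains a ball of radius $1/(2D)$ and lies within $3\kappa'$ of $Q$. Comparing support functions, $Q$ contains a ball of radius $1/(4D)$ around a point $a$ with $w(a)\le3$.

By Lemma F.1(c) and (d), the law $\nu_c$ satisfies, in these coordinates,
$$\mathbb E\|Z\|^4\le CD^6,\qquad \Sigma\succeq(CD^2)^{-2}\,\mathrm{Id}.\tag{14}$$

**Step 3: projection.** Given $y$, we approximate its projection $y^*$ onto $Q$ by Frank–Wolfe steps. Start at the valid point $x=0$, and put $V=3\sqrt D+2\|y\|$.

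Query $\langle y-x,z-x\rangle-\vartheta w(z)$ as a function of $z$. If it is positive at the answer $z$, replace $x$ by
$$x+\frac{\vartheta}{V^2w(z)}(z-x)$$
and repeat. Inductively $\|x\|\le2\|y\|$, so $\|z-x\|\le Vw(z)$. Each step therefore lowers $\|y-x\|^2$ by at least $\vartheta^2/V^2$.

When the loop stops, $\langle y-x,y^*-x\rangle\le\vartheta w(y^*)$. The projection inequality gives $\langle y-y^*,x-y^*\rangle\le\|y\|\kappa'w(x)$. Adding the two,
$$\|x-y^*\|^2\le(\vartheta+\kappa'\|y\|)\big(2+2\sqrt D\|y\|\big).$$
So for polynomially bounded $y$, polynomially many queries give a valid point within any prescribed inverse-polynomial distance of $y^*$.

**Step 4: integration.** We smooth the constraint as in Brosse et al. (2017). Let $\chi=CD^4/\varepsilon_1^2$ and $\mu=\varepsilon_1/(CD^3)$. For $t\in[0,1]$ define
$$E(y)=w(y)+\tfrac\chi2\mathrm{dist}(y,Q)^2,\qquad E_t(y)=\tfrac\mu2\|y\|^2+tE(y),\qquad \tilde\nu_t\propto e^{-E_t}.$$

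*Comparison with $\nu_c$.* Put $Z_Q=\int_Qe^{-w}$. Since $Q+r\mathbb B\subseteq a+(1+4Dr)(Q-a)$, a change of variables gives
$$\int_{Q+r\mathbb B}e^{-w}\le e^{16D^2r}Z_Q .$$
Integrating against the density $\chi re^{-\chi r^2/2}$ on $r>0$ yields $\int e^{-E}\le(1+\varepsilon_1)Z_Q$. By (14), $\int_Qe^{-E_1}\ge(1-\varepsilon_1)Z_Q$. Hence
$$\|e^{-E_1}-e^{-w}\mathbf 1_Q\|_{L^1}\le2\varepsilon_1Z_Q .$$

In particular, $\tilde\nu_1$ gives mass at least $3/4$ to the centered ball of radius $CD^{3/2}$. Borell's lemma (1974) states that a log-concave law with mass at least $3/4$ on a centered ball has mass at most $3^{-(s+1)/2}$ outside its dilation by $s\ge1$. So $\tilde\nu_1$ also has fourth moment at most $CD^6$. By Cauchy–Schwarz, its mean and covariance are within $CD^3\sqrt{\varepsilon_1}$ of those of $\nu_c$.

The normalizing constants are determined by the identities
$$\Lambda_\beta(c)=\log|\det A|+2+\langle c,z_0\rangle+\log Z_Q,$$
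$$\log\int e^{-E_1}=\frac D2\log\frac{2\pi}\mu-\int_0^1\mathbb E_{\tilde\nu_t}E\;dt,$$
where $z_0$ is taken in the original coordinates. It remains to estimate the means of $y$ and $yy^\top$ under $\tilde\nu_1$, and the mean of $E(y)$ under $\tilde\nu_t$ with $t$ uniform.

*Sampling.* Each $E_t$ is $\mu$-strongly convex, has a $(\chi+\mu)$-Lipschitz gradient, and has a minimizer of norm at most $\sqrt D/\mu$. Start at $0$ and iterate
$$y\leftarrow y-\gamma\nabla E_t(y)+\sqrt{2\gamma}\,\mathcal N(0,\mathrm{Id}),\qquad \gamma\le1/(\chi+\mu).$$
By Dalalyan and Karagulyan (2019, Theorem 1 and (7)), the Wasserstein-2 distance to $\tilde\nu_t$ after $k$ steps is at most
$$(1-\mu\gamma)^k\sqrt{D/\mu^2+D/\mu}+1.65\,\frac{\chi+\mu}\mu\sqrt{\gamma D}.$$
Polynomial $k$ and $1/\gamma$ make this any prescribed inverse polynomial.

The three test functions have gradients of linear growth with polynomial constants, and the iterates have polynomial fourth moments. So the bias can be made any inverse polynomial while the variance is polynomial. A median of means over polynomially many independent runs is then accurate with high probability.

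*Inexact gradients.* We compute $E$ and $\nabla E=\nabla w+\chi(y-y^*)$ by Step 3. With high probability all Gaussian increments have norm at most $C\sqrt{D\iota}$, so the exact iterates are polynomially bounded. The gradient step is a $(1-\mu\gamma)$-contraction. With the same increments, the computed iterates therefore stay within $1/\mu$ times the largest gradient error of the exact ones. Taking $\vartheta$ and $\kappa$ small enough preserves the accuracy.

We thus obtain $\Lambda_\beta(c)$, $\bar z$ and $\Sigma$ to any prescribed inverse-polynomial accuracy.

**Step 5: output.** Let $\mathbf e_j$ be the basis vectors. By Lemma F.1(b), the points $\bar z\pm\frac12\Sigma^{1/2}\mathbf e_j$ lie in $Q$. Since $w$ is affine and positive on $Q$, they have $w\le2w(\bar z)\le CD$.

Apply Step 3 to their estimates, and output the resulting valid points $z_{j\pm}$ with their mixtures, in the original coordinates. Validity and (12) give (a). The exact points satisfy the two displayed conditions of (b) with zero error. Those conditions do not depend on the coordinates, so the lower bound on $\Sigma$ in (14) gives (b). ∎

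## E Proof of Lower Bound

Let $X(b;P)\in\mathbb R_+^D$ be the expected counts of the outcomes $1,\dots,D$ under bid $b$ and kernel $P$. It is a polynomial of degree at most $T$ in the entries $P(j\mid a)$, $j\ge1$.

In these coordinates $\mathcal M_\zeta$ has nonempty interior, so evaluations at its points span the dual of the space of such polynomials. Hence, for *any* kernel $P$, there are finitely many $P_l\in\mathcal M_\zeta$ and reals $\gamma_l$ with
$$X(b;P)=\sum_l\gamma_lX(b;P_l)\qquad\text{for all }b .$$

By exact truthfulness, the truthful utility $U_l(b)$ in $P_l$ is convex with subgradient $X(b;P_l)$. So $U=\sum_l\gamma_lU_l$ satisfies
$$U(b')-U(b)=\int_0^1\big\langle b'-b,\,X(b+t(b'-b);P)\big\rangle dt .$$
Since $X\ge0$, the function
$$\Psi(b;P):=\int_0^1\langle b,X(tb;P)\rangle\,dt=U(b)-U(0)$$
is coordinatewise nondecreasing in $b$, for every kernel $P$.

Draw $S\subset S'\subset[D]$ uniformly with $|S|=k$ and $|S'|=8k$. Let $P$ agree with $P^0$, except that an action $a$ yields outcome $0$ whenever
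$$|a\cap S'|\ge k/2\quad\text{and}\quad|a\cap S|<k/4 .$$
Suppose the regret in $P^0$ is below $T/10$ for every type.

**Bids $t\mathbf 1_S$.** A modified action has $|a\cap(S'\setminus S)|>k/4$. Given $S$, this count has mean at most $k/9$ for any fixed $a$. By Hoeffding's inequality for sampling without replacement, $a$ is modified with probability at most $e^{-k/32}$.

Given $S$, the run in $P^0$ is independent of $S'$. It can therefore be coupled to agree with the run in $P$, except with probability at most $Te^{-k/32}\le1/20$. The regret assumption then gives
$$\mathbb E\,\Psi(\mathbf 1_S;P)\ge T\int_{1/10}^1\Big(1-\frac1{10t}\Big)dt-\frac T{20}>0.6\,T .$$

**Bids $t\mathbf 1_{S'}$.** Let $P'$ send every action with $|a\cap S'|\ge k/2$ to outcome $0$, and agree with $P^0$ otherwise. In $P'$, every action is worth at most $1/2$ to type $\mathbf 1_{S'}$.

The kernels $P$ and $P'$ differ only at actions with $|a\cap S|\ge k/4$. Given $S'$, the run in $P'$ is independent of $S$, and $|a\cap S|$ has mean at most $k/8$. The same coupling gives
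$$\mathbb E\,\Psi(\mathbf 1_{S'};P)\le T/2+T/20=0.55\,T .$$

Since $\mathbf 1_S\le\mathbf 1_{S'}$, the two bounds contradict monotonicity. This proves Theorem 4.3. ∎

## F Other Supporting Lemmas

**Lemma F.1.** Let $s=\|u\|_c$ and $Z\sim\nu_c$.

- (a) For $t\ge0$, $\|u\|_{c+tu}\ge s/(1+st)$. If $s\le1/2$, the norms at $c$ and $c+u$ agree within a factor $2$, and $|\Lambda(c+u)-\Lambda(c)-\langle u,\bar z\rangle-s^2/2|\le s^3$.
- (b) $\bar z+\Sigma^{1/2}\mathbb B\subseteq Q$.
- (c) $\mathbb Ee^{\mathrm{gap}_c(Z)/2}\le2^D$. In particular $\mathbb E\,\mathrm{gap}_c(Z)^4\le CD^4$.
- (d) $|\langle u,z-\bar z\rangle|\le2(2D+\mathrm{gap}_c(z))\,s$ for $z\in Q$.
- (e) If $s\le1/2$, then $\mathrm{gap}_{c+u}\le2\,\mathrm{gap}_c+4D$ on $Q$.
- (f) For $c\in\mathbb B$, $\|u\|_{c,2\beta}\le CD\|u\|_{c,\beta}$.

*Proof.* (a) A centered real log-concave variable $Y$ satisfies $\mathbb EY^3\le2(\mathbb EY^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2). So $\Lambda$ is standard self-concordant, and (a) lists the usual consequences (Nesterov, 2004, Section 4.1).

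(b) For every $u$, part (a) gives
$$\max_{z\in Q}\langle u,z-\bar z\rangle\ge\int_0^\infty\|u\|^2_{c+tu}\,dt\ge s .$$
This is the inclusion, written in terms of support functions.

(c) Shrinking $Q$ by a factor $2$ towards a maximizer of $\langle c,\cdot\rangle$ gives $\int_Qe^{-\mathrm{gap}_c}\ge2^{-D}\int_Qe^{-\mathrm{gap}_c/2}$.

(d) Let $t=1/(2D+\mathrm{gap}_c(z))$ and $Z'=(1-t)Z+tz$. The density of $Z'$ is at most $(1-t)^{-D}e^{t\,\mathrm{gap}_c(z)}\le e$ times that of $Z$. Therefore
$$t^2\langle u,z-\bar z\rangle^2\le\mathbb E\langle u,Z'-\bar z\rangle^2\le e\,s^2 .$$

(e) Let $z^*$ maximize $\langle c+u,\cdot\rangle$ on $Q$. Then
$$\mathrm{gap}_{c+u}(z)=\mathrm{gap}_c(z)-\mathrm{gap}_c(z^*)+\langle u,z^*-z\rangle .$$
By (d), the last term is at most $4D+\mathrm{gap}_c(z)+\mathrm{gap}_c(z^*)$.

(f) If $Z\sim\nu_{c,2\beta}$, then $Z/2\in Q_\beta$ and $\mathrm{gap}_{c,\beta}(Z/2)\le\mathrm{gap}_{c,2\beta}(Z)+1$. Apply (d) at scale $\beta$ to $Z/2$, and then (c) at scale $2\beta$. ∎

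**Lemma F.2.** Under Assumption 2.1 there is a learner such that, for each $g\in\mathbb B$, with probability at least $1-\delta_0$ and for all $m\le T$,
$$\sum_{t\le m}\big(h(g)-\langle g,x(\pi_t)\rangle\big)+\Big\|\sum_{t\le m}\big(\psi_t-x(\pi_t)\big)\Big\|\le R_0:=CN^2(R+\sqrt T).$$

*Proof.* Run $k=\lceil\log_2(2/\delta_0)\rceil$ independent copies of the given learner in rotation, and put $r=C\sqrt{T\iota}$. After each cycle, discard every copy whose cumulative reward $\sum\langle g,\psi\rangle$ trails the best surviving copy by more than $2R+2r$.

By Markov's inequality, with probability at least $1-\delta_0/2$ some copy would have regret at most $2R$ over a full run. Regret increments are nonnegative, so the same bound holds on every prefix of that run.

By Azuma's inequality, with probability at least $1-\delta_0/2$ two further bounds hold at all times. Each copy's cumulative reward is within $r$ of the sum of its conditional means, and the norm in the statement is at most $C\sqrt{DT\iota}$.

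On these events the good copy is never discarded. Every copy therefore has regret at most $4R+4r+2$ up to the time it is discarded. Summing over the $k$ copies proves the claim. ∎
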